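# The best order for the recursive Fréchet mean estimator on a hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet mean (FM) of data on a hypersphere is often replaced by the incremental estimator *iFME*, which visits each sample once and moves a fraction $1/i$ of the way towards the $i$th sample. In a flat space this returns the sample mean exactly. On the sphere the output depends on the order of the samples, and a bad order leaves an error that does not shrink with their number $n$. We ask how close the best of the $n!$ orders comes to the sample FM. We prove that any $n$ points in a ball of radius $\phi<\pi/2$ in $\mathbb S^k$ can be ordered so that the error is at most $C(k,\phi)/n^2$, and that this rate is sharp. No nondegeneracy of the data is assumed. The rate depends on the geometry of the sphere: on $\mathbb S^2\times\mathbb S^2$ there are data sets for which every order has error at least a constant times $1/n$.

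## 1 Introduction

Directions, unit quaternions and square roots of discrete probability densities are all points on spheres, and their standard average is the Fréchet mean (FM). Computing it normally takes several passes over the data. In [13], Salehian et al. proposed the one-pass estimator *iFME*, which carries the Euclidean running mean over to great circles. They left open the problem of bounding its distance from the FM of a finite sample. That distance depends on the order of presentation. A natural question is therefore how much of the error is due to the order, and how much is built into the recursion.

The recursion goes back to Sturm [14], who proved a law of large numbers for it in non-positively curved spaces. For independent samples and suitably modified steps, errors of order $n^{-1/2}$ in positive curvature were obtained in [3], and for every radius below $\pi/2$ in [2]. In [6, 9], it was shown in non-positive curvature that cycling indefinitely through a finite data set yields its FM.

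Designed orders have been studied mainly for Euclidean stochastic gradient descent, of which *iFME* is a Riemannian version. In [10], Lu et al. balance the partial sums of the gradients and come within $\tilde O(1/(nT))$ of the minimizer after $T$ passes. In [4], Cha et al. prove that, with constant steps, no choice of permutations improves this rate for general smooth strongly convex sums. In [12], Rajput et al. show that in one dimension some permutations give exponential convergence in $T$, with a bound that does not decrease with $n$. These results concern other step sizes and do not give a one-pass error below $1/n$.

In this paper, we show that the best-order error of *iFME*, in the worst case over the data, is of order $n^{-2}$. This holds for every fixed dimension $k\ge2$ and every radius below $\pi/2$. As in [10], we start from a balanced order. We then embed it in a family of orders with at most $k$ parameters, and use a fixed point theorem to cancel the remaining error up to the effect of a few transpositions. The main difficulty is uniformity over data that are nearly collinear, or have outliers on many scales. The theorem is an existence result, since the order is constructed from the FM. We also show that it fails on a product of two spheres, so it cannot follow from smoothness and convexity alone.

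## 2 Riemannian Geometry of the Hypersphere

Throughout, $k\ge2$, $0<\phi<\pi/2$, $\gamma=\cos\phi$, and $\mathcal B\subset\mathbb S^k$ is the closed geodesic ball of radius $\phi$ about the north pole $N$. This ball is geodesically convex. Samples $X_i\in\mathcal B$ have a unique FM $M^*$, which lies in $\mathcal B$ and satisfies $\sum_i\log_{M^*}X_i=0$ [1, 8].

With $\vartheta=d(M,X)$, the geodesic from $M$ to $X$ is
$$M\#_tX=\frac{\sin((1-t)\vartheta)}{\sin\vartheta}\,M+\frac{\sin(t\vartheta)}{\sin\vartheta}\,X.\tag{1}$$
Put $g(r)=r/\sin r$ and $c(r)=(1-r\cot r)/r^2$. On $[0,\pi)$ these functions increase from $1$ and $1/3$, respectively. If $v=\log_oX$, then
$$g(|v|)\,X=v+|v|\cot|v|\;o.\tag{2}$$

For tangent vectors, write $(x\wedge y)w=\langle x,w\rangle y-\langle y,w\rangle x$. The Hessian of $\frac12d^2(\cdot,X)$ at $o$ is $w\mapsto w-c(|v|)(v\wedge w)v$. If $e$ is a unit vector and $\perp$ denotes the component orthogonal to it, then
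$$\langle(x\wedge y)w,e\rangle=\langle x_\perp,w_\perp\rangle\langle y,e\rangle-\langle y_\perp,w_\perp\rangle\langle x,e\rangle.\tag{3}$$

The next lemma is an exact form of a familiar curvature expansion (compare [11]). It is proved in the Appendix.

**Lemma 1 (Geodesics in Normal Coordinates).** *Let $o,M,X\in\mathcal B$, $m=\log_oM$, $v=\log_oX$ and $t\in[0,1]$. Then*
$$\log_o(M\#_tX)=(1-t)m+tv+t(1-t)\,(v\wedge m)(\lambda v+\lambda'm).\tag{4}$$
*The scalars $\lambda,\lambda'$ are bounded and Lipschitz in $(m,v,t)$, uniformly in $o$. If $m=0$ and $t=0$, then $\lambda=c(|v|)$. If $m=v=0$, then $\lambda=-\lambda'=1/3$.*

## 3 The Best-Order Error of *iFME* on the Sphere

If the samples are labelled in the order of presentation, *iFME* is
$$M_1=X_1,\qquad M_i=M_{i-1}\#_{1/i}X_i=\alpha_iM_{i-1}+\beta_iX_i,\tag{5}$$
where $\alpha_i,\beta_i$ are the coefficients in (1). Let $M_n^\pi$ be the output for the order $\pi$.

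**Theorem 1 (Best-Order Error).** *There are an absolute constant $c_0>0$ and a constant $C(k,\phi)$ such that, for all $n\ge3$,*
$$\frac{c_0\phi^3}{n^2}\ \le\ \sup_{X_1,\dots,X_n\in\mathcal B}\ \min_\pi\ d(M_n^\pi,M^*)\ \le\ \frac{C(k,\phi)}{n^2}.$$

Choose a base point $o\in\mathcal B$ and set $M_0=o$. Put
$$v_i=\log_oX_i,\qquad S_i=v_1+\dots+v_i,\qquad m_i=\log_oM_i,\qquad E_i=i\,m_i.$$
Lemma 1 turns (5) into
$$E_i=E_{i-1}+v_i+\tfrac1iB_iE_{i-1},\qquad B_iw=(v_i\wedge w)(\lambda_iv_i+\lambda_i'm_{i-1}).\tag{6}$$

**Lower Bound.** Take $o=N$ and $\theta=\min(\phi,\theta_0)$, where $\theta_0$ is a small absolute constant. Use $n-2$ copies of $N$, and two samples with coordinates $x=\theta e_1$ and $y=\theta e_2$. The copies of $N$ leave $E_i$ unchanged. By symmetry, assume that $y$ comes after $x$, at position $j$. Then
$$E_n=x+y+\frac{\theta^2}{j}\Big(\lambda_jx-\frac{\lambda_j'}{j-1}\,y\Big),\qquad \lambda_j,\,-\lambda_j'=\tfrac13+O(\theta).$$
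By uniqueness and symmetry, $m^*=\log_NM^*$ is parallel to $x+y$.

If $j\ge3$, the two coordinates of $E_n$ differ by at least $\theta^3/(10n)$. Hence $|m_n-m^*|\ge\theta^3/(20n^2)$.

If $j=2$, then $E_n=(1+\theta^2/6+O(\theta^3))(x+y)$. Differentiate (4) at $t=0$ with $M=M^*$, and sum over the samples. The left side sums to zero, which gives
$$nm^*=\big(1+\theta^2/(3n)+O(\theta^3)\big)(x+y).$$
Since $n\ge3$, we get $|m_n-m^*|\ge\theta^3/(20n)$. As $\log_N$ is bi-Lipschitz near $N$, the bound follows. ∎

For the rest of this section take $o=M^*$, so that $S_n=0$. Put $c_i=c(|v_i|)$ and $A_iw=c_i(v_i\wedge w)v_i$. The average of the $A_i$ is
$$A=aI-\Sigma,\qquad \Sigma=\frac1n\sum_ic_iv_iv_i^T,\qquad a=\operatorname{tr}\Sigma.$$
Let $N'=N/\langle o,N\rangle$. The inner product of (2) with $N'$ gives
$$|v_i|\cot|v_i|\ge\gamma-\langle v_i,N'\rangle.\tag{7}$$
Averaging (7) shows that $a\le1-\gamma$.

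The idea of the upper bound is as follows. If $B_i$ is replaced by $A$ in (6), a sample presented at position $tn$ enters $E_n$ with weight $t^{-A}$. The average of these weights is $(I-A)^{-1}$. Samples that have many similar companions can be spread out so as to receive this average. An isolated outlier cannot. On the sphere, however, an outlier is almost an eigenvector of $A$ with eigenvalue $a$. It therefore receives the correct weight at the single time $t=(1-a)^{1/a}$.

To spread out the other samples, we use the following form of the Steinitz lemma.

**Theorem 2 (Steinitz Lemma).** [5] *Vectors $y_l\in\mathbb R^D$ with sum zero can be ordered so that every partial sum lies in $D\cdot\operatorname{conv}\{\pm y_l\}$.*

**Lemma 2 (Stability).** *Let $P_{li}=\prod_{j=l+1}^i\alpha_j$.*

1. *For $1\le l<i$, we have $P_{li}\le C(l/i)^\gamma$ and $\big|\frac{P_{li}}l-\frac{P_{l+1,i}}{l+1}\big|\le C(l/i)^\gamma l^{-2}$.*
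2. *If $|S_l|\le L\sqrt l$ for all $l\le i$, then $|m_i|\le C_L\,i^{-\gamma/4}$.*
3. *Exchanging two adjacent samples at positions at least $\delta n$ changes $E_n$ by at most $C_\delta/n$.*

*Proof.* Since $\beta_i\ge1/i$, (5) gives $\alpha_i\langle M_{i-1},N\rangle\le(1-\gamma/i)\langle M_i,N\rangle$. This is a version of the lower bound on the gnomonic weights in [13]. Multiplying these inequalities, and using $\alpha_i=1+O(1/i)$, proves part 1.

For part 2, let $h_i=1-\langle M_i,o\rangle$ and $\vartheta=d(M_{i-1},X_i)$. From $\alpha_i+\beta_i\cos\vartheta=\cos(\vartheta/i)$ we obtain
$$h_i=\alpha_ih_{i-1}+\tfrac1i\,g(\vartheta)(\cos\vartheta-\cos|v_i|)+O(i^{-2}).$$
By monotonicity, replacing $g(\vartheta)$ by $g(|v_i|)$ can only increase the right side. Then (2) and (7) give
$$h_i\le\alpha_ih_{i-1}+\tfrac1i\langle v_i,\,M_{i-1}+h_{i-1}N'\rangle+Ci^{-2}.$$
The vector paired with $v_i$ is bounded and has increments $O(1/i)$. Unrolling the recursion and summing by parts, we get
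$$h_i\le C|S_i|/i+C\sum_{l\le i}(l/i)^\gamma(1+|S_l|)\,l^{-2}\le C_L\,i^{-\gamma/2}.$$
Since $|m_i|^2\le Ch_i$, part 2 follows.

For part 3, Lemma 1 gives $m_i=m_{i-1}+i^{-1}G(m_{i-1},v_i,1/i)$ with $G$ bounded and Lipschitz. An exchange at positions $i,i+1$ changes $m_{i+1}$ by $O(i^{-2})$. The remaining steps enlarge this by at most $\prod_{l>i}(1+C/l)\le C_\delta$. ∎

**Setup for the upper bound.** Suppose the upper bound fails. Then there is a sequence of data sets along which
$$\Lambda=n^2\min_\pi d(M_n^\pi,M^*)\to\infty,$$
and hence $n\to\infty$. We work in $V=\operatorname{span}\{v_i\}$, which contains every $m_i$. If $\dim V\le1$, then (6) gives $E_n=0$. So $\dim V\ge2$, and $A$ is invertible on $V$.

After passing to a subsequence, one of two cases holds.

- **Case I:** $a\to0$. Put $q=2$ and $b=1/4$.
- **Case II:** $a\ge a_0>0$. Put $q=4/\gamma$ and $b=1-\gamma/2$.

Let $1/p+1/q=1$. In both cases $\limsup a<b<1/p$. From now on $n$ is large, and constants may depend on $k$, $\phi$ and $a_0$.

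Besides the Euclidean norm $|\cdot|$, we use a norm adapted to the data:
$$\|w\|=\min\Big\{\Big(\sum_i|x_i|^q\Big)^{1/q}:\ \sum_ix_iv_i=w\Big\}.$$
The same symbol denotes the induced norms of functionals and operators. Put $U_i=A^{-1}A_i$.

By the Cayley–Hamilton theorem, an operator on $V$ of bounded norm, whose eigenvalues are bounded away from zero, has a bounded inverse. We use this fact several times.

**Lemma 3 (The Adapted Norm).** *There are linear functionals $\ell_i$ with $\sum_i\ell_i(z)v_i=z$ for all $z\in V$, and numbers $r_i\ge1$ with $\sum_ir_i\le Cn$, such that, for every order:*

1. $\|v_i\|\le(r_i/n)^{1/p}$ *and* $\|\ell_i\|\le C(r_i/n)^{1/q}$;
2. $\|A\|\le Ca$, $\ \|A_i\|+\|B_i\|\le C\sqrt a\,r_i^{1/p}$ *and* $\|U_i\|\le Cr_i$;
3. $|w|\le Cn^{1/p}\|w\|$ *and* $\|A^{-1}(x\wedge y)w\|\le Cn^{2/p}\|x\|\|y\|\|w\|$;
4. $\|(A-aI)v_i\|\le Cn^{-1/p}$ *and* $\max_i\|U_iA\|=o(n)$.

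*Proof.* The dual norm of a functional $f$ is $(\sum_i|f(v_i)|^p)^{1/p}$. Take an Auerbach basis of $V$, that is, a basis of norm-one vectors whose coordinate functionals have norm one. Expanding the $v_i$ in it gives $\sum_i\|v_i\|^p\le k^p$. Representing each basis vector by coefficients of $\ell^q$-norm one, and extending linearly, gives the $\ell_i$, with $\sum_i\|\ell_i\|^q\le k^q$.

Let $e$ be a Euclidean unit eigenvector for the largest eigenvalue $\sigma\ge a/k$ of $\Sigma$. Then $Ae=\mu e$, where $\mu=\frac1n\sum_ic_i|v_{i\perp}|^2$. The other eigenvalues of $A$ are at least $a/2$. Define
$$r_i=1+n\|v_i\|^p+n\|\ell_i\|^q+(|v_i|/\sqrt a)^q+|v_{i\perp}|^2/\mu.$$
The fourth term has average at most $3$ in Case I, and is bounded in Case II. Thus $\sum_ir_i\le Cn$, and part 1 holds.

Put $\rho=n^{1/p}\sqrt a$. Hölder's inequality, together with $p\le2$, gives the first two bounds below. The identity $e=(n\sigma)^{-1}\sum_ic_i\langle v_i,e\rangle v_i$ gives the third:
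$$|w|\le C\rho\|w\|,\qquad |w_\perp|\le Cn^{1/p}\sqrt\mu\,\|w\|,\qquad\|e\|\le C/\rho.\tag{8}$$
Consequently $\|(x\wedge y)w\|\le C\rho\,|w|\,\|x\|\|y\|$. This yields the stated bounds on $A_i$ and $B_i$. It also yields $\|A_i\|\le Car_i$, and hence $\|A\|\le Ca$.

By (8), the projection $ee^T$ is bounded. So $A/a+ee^T$ is bounded, has eigenvalues at least $1/2$, and has a bounded inverse. It follows that
$$\|A^{-1}w\|\le C\Big(\frac{\|w\|}a+\frac{|\langle w,e\rangle|}{\mu\rho}\Big).\tag{9}$$
Combining (3), (8) and (9) proves part 3, and gives
$$\|U_i\|\le C\Big(r_i+\frac{|v_{i\perp}|^2}\mu+\frac{|v_{i\perp}|}{\sqrt\mu}\frac{|v_i|}{\sqrt a}\Big)\le Cr_i.$$

Finally, $\Sigma v_i$ is a combination of the $v_l$ with coefficients $O(1/n)$, so its norm is $O(n^{-1/p})$. In Case I, $\|U_iA\|\le Cna=o(n)$. In Case II, apply (3), (8) and (9) again, using $\langle Aw,e\rangle=\mu\langle w,e\rangle$. This gives $\|U_iA\|\le C(r_i^{1/p}+1+\sqrt{r_i})=o(n)$. ∎

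The resolvent of $A$ is now bounded on the circle $|\zeta|=b$. For $f$ holomorphic near the closed disc, Cauchy's formula therefore gives
$$\|f(A)\|\le C\max_{|\zeta|=b}|f(\zeta)|.\tag{10}$$

**Heavy and light samples.** Given $\eta>0$, call a sample *heavy* if $r_i>\eta n$, and *light* otherwise. Let $J$ be the set of heavy samples, and put
$$K=|J|,\qquad H=1+\sum_{j\in J}(r_j/n)^{1/p}.$$
For $\eta\le1$, both are at most $C/\eta$. We choose $\eta\to0$ so that
$$\eta^{-1}\le\log n,\qquad\eta^{-2}=o(\Lambda),\qquad\eta^{-3}\max_i\|U_iA\|=o(n),\qquad H\eta^{1/q}\to0.\tag{11}$$
The first three conditions hold throughout $[2^{-2R},2^{-R}]$ if the integer $R$ tends to infinity slowly enough. The sum of $H\eta^{1/q}$ over all dyadic $\eta\le1$ is at most $C+C\sum_ir_i/n\le C$. So some dyadic $\eta$ in this interval has $H\eta^{1/q}\le C/R$.

A light sample has *level* $h$ if $2^h\le r_i<2^{h+1}$. Split each level into boundedly many *classes*, in each of which $\ell_i$ varies by at most a small constant times $(2^h/n)^{1/q}$. Replace the functionals in each class by one representative. This changes the identity operator $\sum_i\ell_i(\cdot)v_i$ by at most $1/2$ in norm. Now compose all the functionals with the inverse of the changed operator. Lemma 3 still holds, and the $\ell_i$ are constant on classes.

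A class $G$ of level $h$ has $n_G\le Cn2^{-h}$ members. Order it by Theorem 2, applied to the vectors $(v_i,U_i)$ minus their class average. Give its $l$th member the *base time* $t_i=l/n_G$.

**A family of orders.** Put $\delta=\gamma^{1/(1-\gamma)}/6$. Fix a Lipschitz function $\chi\ge0$ on $[0,1]$ such that
$$\chi=0\ \text{ on }[0,2\delta]\cup\{1\},\qquad\chi(t)=t\ \text{ on }[3\delta,\tfrac12],\qquad\int_0^1\frac{\chi(t)}t\,dt=1.$$
Define
$$\omega(\zeta)=\int_0^1t^{-\zeta-1}\chi(t)\,dt,\qquad\psi(\tau,\zeta)=\int_0^1t^{-\zeta-1}(\mathbf 1_{t\ge\tau}-t)\,dt.$$
Since $\omega\ge1$ on $[0,1]$, the operator $\omega(A)$ has a bounded inverse. The function $\psi(\cdot,a)$ has derivative at most $-1$, and vanishes at $(1-a)^{1/a}\in[6\delta,e^{-1}]$.

For $z$ in the ball $Z=\{z\in V:\|z\|\le\epsilon\}$, define *times* $\tau_i(z)$ by
$$\tau_i+\chi(\tau_i)\ell_i(z)=t_i\quad(i\notin J),\qquad\psi(\tau_j,a)=\omega(a)\ell_j(z)\quad(j\in J).\tag{12}$$
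If $\epsilon$ is a small enough constant, these times are well defined and Lipschitz in $z$, the heavy times lie in $[3\delta,1/2]$, and $|\chi(t)\ell_i(z)|\le t$.

An order is *compatible* with $z$ if the times are nondecreasing along it. In Lemmas 4–6, fix $z\in Z$ and a compatible order, and label the samples in that order. All estimates are uniform in these choices. Put $u_i=i/n$ and
$$z_0=\sum_{l\notin J}\ell_l(z)v_l,\qquad\bar S_i=\chi(u_i)z_0+\sum_{j\in J}(\mathbf 1_{j\le i}-u_i)v_j,$$
$$\tilde U_i=\mathbf 1_{i\notin J}\,U_i-\frac1n\sum_{l\notin J}U_l,\qquad D_i=\frac1n\sum_{l\le i}\tilde U_l.$$
Lemma 3 gives $\|z_0\|\le C$.

**Lemma 4 (Partial Sums).** *We have $\tau_i\asymp u_i$ and*
$$|\tau_i-u_i|\le Ci^{1/p}/n,\qquad\sum_{l\le i}r_l\le Ci.\tag{13}$$
*For each fixed $\kappa\in[1/p,1)$,*
$$\|S_i-\bar S_i\|\le C\min(u_i,\eta)^{1/p},\qquad\|D_i\|\le C_\kappa\,\eta^{1-\kappa}u_i^\kappa.\tag{14}$$
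*If $\tau_i\le2\delta$, then $|S_i|\le C\sqrt i$.*

*Proof.* Put $t=\tau_i$, so that $t\ge1/(2n)$. Consider a class $G$ of level $h$, with functional $\ell_G$. The number of its members among the first $i$ samples is at most $n_G(t+\chi(t)\ell_G(z))\le2tn_G$, and falls short of the former quantity by at most one.

Let $y_l$ be $1$, $v_l$ or $U_l$. By Theorem 2, the sum of $y_l$ over these members differs from $\sum_{l\in G}(t+\chi(t)\ell_l(z))y_l$, in any norm, by at most $C\min(1,tn2^{-h})$ times the largest norm of a $y_l$ in $G$. Summing over the levels with $2^h\le\eta n$, the total error is at most

- $C\log(2+tn)$ for $y_l=1$, and for $y_l=v_l$ in the Euclidean norm;
- $C\min(t,\eta)^{1/p}$ for $y_l=v_l$ in the adapted norm;
- $C_\kappa n\eta^{1-\kappa}t^\kappa$ for $y_l=U_l$, using $\min(1,x)\le x^\kappa$.

Take $y_l=1$. We have $\sum_l\|\ell_l\|\le Cn^{1/p}$ and $K\le C\log n$, and no heavy sample appears before time $3\delta$. Hence $|i-nt|\le C(nt)^{1/p}$. This proves $\tau_i\asymp u_i$ and the first bound in (13). The second follows from the count $2tn_G$ and the lower bound on the heavy times.

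Take $y_l=v_l$, and use $\sum_{l\notin J}v_l=-\sum_{j\in J}v_j$. This gives the first bound in (14), with $t$ in place of $u_i$. For $t\le2\delta$ it also gives $|S_i|\le C\log(2+i)+CKi/n\le C\sqrt i$.

Take $y_l=U_l$, and use $\frac1n\sum_{l\notin J}\|\ell_l\|\|U_l\|\le C\eta^{1/q}$. This gives the second bound in (14), again with $t$ in place of $u_i$. Replacing $t$ by $u_i$ costs at most $CHn^{-1/q}u_i^{1/p}$, which both bounds absorb by (11). ∎

By (13) and summation by parts, a factor $r_l$ can be dropped from any sum with nonnegative nonincreasing weights, at the cost of a constant. We do this below without comment. Likewise,
$$\sum_{j=l+1}^ir_j/j\le C+C\log(i/l).$$

**Lemma 5 (Size of the Iterates).** *Put $\xi_i=u_i^{1/p}+Hu_i$. Then $\|E_i\|\le C\xi_i$.*

*Proof.* Lemma 4 gives $\|S_i\|\le C\xi_i$. Let $F_i=E_i-S_i$. By (6) and Lemma 3,
$$\|F_i-F_{i-1}\|\le C\sqrt a\,\frac{r_i}i\big(\|F_{i-1}\|+\xi_i\big).\tag{15}$$
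In Case I, iterating (15) gives $\|F_i\|\le C\sum_{l\le i}(i/l)^{1/4}r_l\xi_l/l\le C\xi_i$.

In Case II, first suppose that $\tau_i\le2\delta$. Lemmas 2 and 4 give $|m_l|\le Cl^{-1/q}$ for $l\le i$. Let $y_l=m_l/g(|m_l|)$ be the orthogonal projection of $M_l$ onto $V$. Projecting (5) gives
$$y_l=\alpha_ly_{l-1}+l^{-1}\big(1+O(l^{-1/q})\big)v_l,$$
where the error factor is a scalar. Unroll this recursion and sum by parts, using Lemma 2. Since $\gamma>1/q$,
$$\|y_i\|\le C\frac{\xi_i}i+C\sum_{l\le i}(l/i)^\gamma\Big(\frac{\xi_l}{l^2}+\frac{r_l}{n^{1/p}\,l^{1+1/q}}\Big)\le C\frac{\xi_i}i.$$
This proves the claim for these indices. The remaining indices exceed $\delta n$, and over that range iterating (15) loses only a constant factor. ∎

**Lemma 6 (Response to the Parameter).** *There is $w\in V$ with $|w|\le CK^2/n$ such that*
$$\big\|A^{-1}(E_n-w)-\omega(A)z\big\|=o(1).$$

*Proof.* Let $W_i=\prod_{l=i+1}^n(I+A/l)$. By (10),
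$$\|W_i\|\le Cu_i^{-b},\qquad\|W_i-u_i^{-A}\|\le Cu_i^{-b}/i.$$
Solving (6) gives $E_n=\sum_iW_i\big(v_i+i^{-1}(B_i-A)E_{i-1}\big)$. Summing the first term by parts, we obtain $A^{-1}E_n=T_1+T_2+T_3$, where
$$T_1=\sum_i\frac{W_i}iS_{i-1},\qquad T_2=\sum_i\frac{W_i}iA^{-1}(B_i-A_i)E_{i-1},\qquad T_3=\sum_i\frac{W_i}i(U_i-I)E_{i-1}.$$
Recall that $K,H\le C\log n$, so powers of them are absorbed by any negative power of $n$. Also, (14) gives
$$\sum_i\frac{r_i}i\,u_i^{-b}\,\|S_{i-1}-\bar S_{i-1}\|\le C\eta^{1/p-b}=o(1).\tag{16}$$

*The term $T_1$.* By (16) we may replace $S$ by $\bar S$. Replacing the resulting Riemann sum by its integral costs $O(Hn^{b-1})$. Thus
$$T_1=\omega(A)z_0+\sum_{j\in J}\psi(u_j,A)v_j+o(1).$$
For $f=\omega$ or $f=\psi(u_j,\cdot)$, apply (10) to $(f(\zeta)-f(a))/(\zeta-a)$. Part 4 of Lemma 3 then gives $\|f(A)v_j-f(a)v_j\|\le Cn^{-1/p}$. Together with (12) and (13), this yields
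$$\psi(u_j,A)v_j=\ell_j(z)\,\omega(A)v_j+O(n^{-1/q}).$$
Hence $T_1=\omega(A)z+o(1)$.

*The term $T_2$.* By Lemma 1, $\lambda_i-c_i=O(|m_{i-1}|+1/i)$. By Lemmas 3 and 5, $|m_{i-1}|\le Cn^{1/p}\|m_{i-1}\|\le CHi^{-1/q}$. Write
$$(B_i-A_i)x=(\lambda_i/c_i-1)A_ix+\lambda_i'(v_i\wedge x)m_{i-1}.$$
Parts 2 and 3 of Lemma 3 give
$$\|A^{-1}(B_i-A_i)\|\le CHr_i\,i^{-1/q}.\tag{17}$$
Therefore $\|T_2\|\le CH^2\sum_iu_i^{1/p-b}\,i^{-1-1/q}=o(1)$.

*The term $T_3$.* By (16) we may replace $E_i$ by $\bar E_i=\bar S_i+F_i$. By Lemma 5 and (15),
$$\|\bar E_i\|\le C\xi_i,\qquad\|\bar E_i-\bar E_{i-1}\|\le Cr_i\xi_i/i+\mathbf 1_{i\in J}\|v_i\|.$$
Split
$$U_i-I=\tilde U_i+\sum_{j\in J}(\mathbf 1_{i=j}-1/n)\,U_j.$$

The first part contributes $\sum_iu_i^{-1}W_i(D_i-D_{i-1})\bar E_{i-1}$. Here $D_0=D_n=0$, and the increments of $u_i^{-1}W_i$ are $O(u_i^{-1-b}/i)$. Summation by parts bounds its norm by
$$C\sum_i\frac{r_i}i\,u_i^{-1-b}\,\|D_i\|\,(u_i^{1/p}+Hu_i)+CH\max_i\|D_i\|.$$
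In the terms containing $H$, use (14) with $\kappa=1/p$. In the other term, use a fixed $\kappa\in[1/p,1)$ with $\kappa>1+b-1/p$. The total is $O(H\eta^{1/q}+\eta^{1-\kappa})=o(1)$.

The second part contributes
$$\sum_{j\in J}\sum_i\nu_{ji}\,W_i\,\frac{U_j}n\,(\bar S_{i-1}+F_{i-1}),\qquad\nu_{ji}=\frac{\mathbf 1_{i=j}-1/n}{u_i}.$$
Note that $\sum_i|\nu_{ji}|u_i^{-b}\xi_i\le CH$. We simplify this contribution in four steps.

1. Write $W_i-I=f_i(A)A$. By (10), $\|(W_i-I)U_j\|/n\le Cu_i^{-b}\|A_j\|/n\le Cu_i^{-b}n^{-1/q}$. So $W_i$ can be replaced by $I$ at a cost of $o(1)$.
2. Since $F_i=\sum_{l\le i}B_lE_{l-1}/l$, Lemma 3 and (17) give $\|A^{-1}F_i\|\le CH\xi_i$. The terms in $F$ therefore contribute at most $CKH^2\max_j\|U_jA\|/n$, which is $o(1)$ by (11).
3. The terms in $z_0$ contribute $o(1)$. Indeed $\sum_j\|U_j\|/n\le C$, and
$$\sum_i\nu_{ji}\,\chi(u_{i-1})=\frac{\chi(\tau_j)}{\tau_j}-\int_0^1\frac{\chi(t)}t\,dt+o(1)=o(1).$$
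4. What remains is $A^{-1}w$, where
$$w=\frac1n\sum_{j,j'\in J}\sum_i\nu_{ji}\,(\mathbf 1_{j'<i}-u_{i-1})\,A_jv_{j'}.$$

Since $|\mathbf 1_{j'<i}-u_{i-1}|\le Cu_i$ and $|A_jv_{j'}|\le C$, we have $|w|\le CK^2/n$. ∎

**Upper Bound.** Add small constants $\varepsilon_i$ to the times, and let $\Pi(z)$ be the set of orders along which $\tau_i(z)+\varepsilon_i$ is nondecreasing. The ball $Z$ is compact, the times are continuous, and there are finitely many orders. So, if the $\varepsilon_i$ are small enough, each $\pi\in\Pi(z)$ is compatible with some $z'\in Z$ satisfying $\|z-z'\|\le1/n$. Lemma 6 therefore holds for all $\pi\in\Pi(z)$.

For almost every choice of the $\varepsilon_i$, at every $z$ the sum of (size $-\,1$) over the groups of tied samples is at most $k$. Otherwise, some $k+1$ linearly independent differences $\varepsilon_i-\varepsilon_j$ would form a vector in a Lipschitz image of $Z$, which is a null set in $\mathbb R^{k+1}$.

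Light samples with base time at most $2\delta$ have constant times, so generically they do not tie with each other. All other times are at least $2\delta$. By (13), ties thus occur only at positions beyond $\delta n$. Any two orders in $\Pi(z)$ differ by at most $k(k+1)/2$ adjacent exchanges at such positions. By Lemma 2, the set
$$Q(z)=\operatorname{conv}\{E_n^\pi:\pi\in\Pi(z)\}$$
has Euclidean diameter at most $C/n$.

With the constant from Lemma 6, define
$$\Gamma(z)=Z\cap\big\{z-\omega(A)^{-1}A^{-1}(E-w):\ E\in Q(z),\ w\in V,\ |w|\le CK^2/n\big\}.$$
These sets are convex, and they are nonempty for large $n$ by Lemma 6. The graph of $\Gamma$ is closed, because $\Pi(z')\subseteq\Pi(z)$ for $z'$ near $z$. Kakutani's theorem [7] states that a correspondence with these properties, from a compact convex subset of $V$ to itself, has a point $z\in\Gamma(z)$.

At such a point $E=w$, so $Q(z)$ contains a vector of length at most $CK^2/n$. Every $\pi\in\Pi(z)$ then satisfies
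$$d(M_n^\pi,M^*)=|E_n^\pi|/n\le C(1+K^2)/n^2.$$
Thus $\Lambda\le C\eta^{-2}$, contradicting (11). This completes the proof of Theorem 1. ∎

## 4 Examples

**The order must be chosen.** Take the three-point data set from the lower bound, and present each point $s$ times in succession. The FM is unchanged. So is the output of *iFME*, because each block moves along one geodesic and $\prod_{l=is+1}^{(i+1)s}(1-1/l)=i/(i+1)$. For this order the error stays above $c_0\phi^3/9$ as $n=3s\to\infty$.

**The dimension must be fixed.** Take $k=n$, $o=N$ and $v_i=\theta e_i$, with $\theta$ small and fixed. By symmetry all orders have the same error. Since $v_i\perp E_{i-1}$, (6) becomes
$$E_i=(1+\lambda_i\theta^2/i)E_{i-1}+\big(1+O(|m_{i-1}|^2)\big)v_i,\qquad\tfrac14\le\lambda_i\le\tfrac12.$$
Hence $|E_i|^2=O(i)$, and the $l$th coordinate of $E_n$ is
$$\theta\,(1+O(1/l))\prod_{i>l}(1+\lambda_i\theta^2/i).$$
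For large $n$, the coordinates with $n/4\le l\le n/2$ exceed those with $l\ge3n/4$ by at least a constant times $\theta^3$. The FM has equal coordinates, so the error is at least a constant times $\theta^3/\sqrt n$. In particular, $C(k,\phi)$ grows at least as fast as $k^{3/2}$.

## 5 Products of spheres

The diffusion MRI application in [13] treats a field of densities as a point on a product of spheres. There, *iFME* and the FM are computed factor by factor, but all factors share one order. Two factors can then demand incompatible treatment of the same outlier.

**Theorem 3 (Two Factors).** *For every $\phi\in(0,\pi/2)$ there is $c_1>0$ with the following property. For every sufficiently large odd $n$, some $n$ points of $\mathcal B\times\mathcal B\subset\mathbb S^2\times\mathbb S^2$ satisfy $d(M_n^\pi,M^*)\ge c_1/n$ for all orders $\pi$.*

*Proof.* Fix a small $\theta_0\le\phi$ and put $\epsilon=\theta_0^6$. Use $\theta=\theta_0$ in the first factor and $\theta=\theta_0/2$ in the second. Take $(n-1)/2$ samples with each of the labels $\pm1$, located at $\exp_N(\pm\theta e_1)$. Add one sample with label $0$, located at $\exp_N(\epsilon e_2)$. Suppose that, along a subsequence of odd $n$, some orders have error $o(1/n)$. The implied constants below are absolute.

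Consider one factor. By symmetry its FM is $\exp_N(ye_2)$, where
$$(n-1)\,g(\theta')\cos\theta\,\sin y=\epsilon-y,\qquad\cos\theta'=\cos\theta\cos y.$$
Hence $ny\to\epsilon\tan\theta/\theta$.

Let $j$ be the position of the label $0$. Put $y_i=\langle M_i,e_2\rangle$, $\vartheta_i=d(M_{i-1},X_i)$ and $L=\log g$. By (1) and (5),
$$\log\frac{ny_n}{\sin\epsilon}=L(\vartheta_j)-L(\vartheta_j/j)+\sum_{i>j}\big[L(\vartheta_i)-L((1-1/i)\vartheta_i)\big].\tag{18}$$
By assumption, the left side tends to $\log(\tan\theta/\theta)+L(\epsilon)$. The same formula holds at the intermediate steps, and its increments are nonnegative. So $iy_i=O(\epsilon)$ for all $i$.

Let $s_i$ be the $i$th label, and $\bar s_i$ the average of the first $i$ labels, with $\bar s_0=0$. Use (6) with $o=N$. By (3), the first coordinate of $B_iE_{i-1}/i$ is zero for $i<j$, is $O(\epsilon^2)$ for $i=j$, and is $O(\epsilon^2/i^2)$ for $i>j$. Thus
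$$m_i=\theta\bar s_ie_1+O(\epsilon/i).$$
With $d_i=|s_i-\bar s_{i-1}|$, we get $\vartheta_j=\theta d_j+O(\epsilon)$, and $\vartheta_i=\theta d_i+O(\epsilon/i)$ for $i>j$.

The $i$th bracket in (18) has derivative $O(1/i)$ in $\vartheta_i$. Expand $L(x)=\sum_{r\ge1}L_rx^{2r}$, where all $L_r>0$, $L_1=1/6$ and $L_2=1/180$. For large $n$, (18) becomes
$$\sum_{r\ge1}L_r\Psi_r\theta^{2r}=\frac{\theta^2}3+\frac{7\theta^4}{90}+O(\theta_0^6),\tag{19}$$
where
$$\Psi_r=d_j^{2r}(1-j^{-2r})+\sum_{i>j}d_i^{2r}\big(1-(1-1/i)^{2r}\big).$$

The numbers $\Psi_r$ depend only on the labels, so they are the same in both factors. With $d_*=\max_{i\ge j}d_i\le2$, we have $0\le\Psi_r\le r\,d_*^{2r-2}\Psi_1$. Hence $\Psi_1=O(1)$, and the terms with $r\ge3$ in (19) sum to $O(\theta_0^6)$. Comparing (19) for the two values of $\theta$ gives
$$\Psi_1=2+O(\theta_0^2),\qquad\Psi_2=14+O(\theta_0^2).$$

If $i>j$ and $s_i=-1$, the $i$th term of $\Psi_1$ equals $(1+\bar s_{i-1})^2-(1+\bar s_i)^2$. If $s_i=1$, the quantity $(1+\bar s_i)^2$ does not decrease. Since $\bar s_n=0$, it follows that $(1+\bar s_l)^2\le1+\Psi_1$ for all $l\ge j$. The same argument bounds $(1-\bar s_l)^2$, and $d_j\le1$. Therefore $d_*^2\le1+\Psi_1$, and
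$$\Psi_2\le2(1+\Psi_1)\Psi_1=12+O(\theta_0^2).$$
For small $\theta_0$ this is a contradiction. ∎

## 6 Conclusion

In a fixed ball of radius less than $\pi/2$ on a fixed sphere, one pass of *iFME* in a suitable order reproduces the sample FM to within $O(n^{-2})$. Two outliers show that no better rate holds for all data sets. On a product of two spheres, a single outlier can force an error of order $1/n$. Our proof does not make $C(k,\phi)$ explicit. It remains open whether its growth is exactly $k^{3/2}$, and whether a near-best order can be found without first computing the FM.

## Appendix

*Proof of Lemma 1.* Put $x(s)=\log_o(M\#_sX)$ and $r=|x|$. By (1) and (2), $x=y_1m+y_2v$, where
$$y_1=\frac{g(r)}{g(|m|)}\frac{\sin((1-s)\vartheta)}{\sin\vartheta},\qquad y_2=\frac{g(r)}{g(|v|)}\frac{\sin(s\vartheta)}{\sin\vartheta}.$$
These are built from even analytic functions of distances less than $\pi$. They are therefore smooth in $(o,M,X,s)$ near the compact set $\mathcal B^3\times[0,1]$.

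In polar coordinates $(r,\varphi)$ in a plane containing $m$ and $v$, the geodesic equations are $\ddot r=\sin r\cos r\,\dot\varphi^2$ and $\ddot\varphi=-2\cot r\,\dot r\dot\varphi$. In vector form they read
$$-\ddot x=(\dot x\wedge x)\big(f_1\dot x+f_2\langle x,\dot x\rangle x\big),\qquad f_1=\frac{r-\sin r\cos r}{r^3},\qquad f_2=\frac{2c(r)-f_1}{r^2}.$$
Both $f_1$ and $f_2$ are even and analytic on $(-\pi,\pi)$, because $f_1(0)=2/3=2c(0)$. Substituting $x=y_1m+y_2v$ gives
$$-\ddot x=(v\wedge m)(z_1v+z_2m)$$
with smooth scalars $z_1,z_2$. At $m=v=0$ we have $y_1=1-s$ and $y_2=s$, so $z_1=-z_2=2/3$.

The interpolation formula
$$x(t)-(1-t)m-tv=-t(1-t)\int_0^1u\,\big[t\,\ddot x(tu)+(1-t)\,\ddot x(1-(1-t)u)\big]\,du$$
now gives (4) with smooth $\lambda,\lambda'$, and with $\lambda=-\lambda'=1/3$ at $m=v=0$.

Finally, $\dot x(0)$ is the coordinate vector of $\log_MX$, and normal coordinates are Euclidean to first order at $o$. The Hessian formula therefore gives
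$$\dot x(0)=v-m+c(|v|)(v\wedge m)v+O(|m|^2).$$
Comparison with (4) shows that $\lambda=c(|v|)$ when $m=0$ and $t=0$. ∎
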